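# A short proof of the minimax lower bound for manifold estimation under Hausdorff loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kim and Zhou (2015) showed that the minimax Hausdorff risk for estimating a compact $d$-dimensional $C^1$ submanifold of reach at least $\kappa$ from $n$ noiseless observations is at least of order $(\log n/n)^{2/d}$. We give a short, self-contained proof that needs no curvature or surface area computation and no comparison of mixtures. If the set in which the manifolds must lie contains a ball of radius $\kappa+r$, with $r>0$, the bound holds for all $n\ge2$ with constant $r/576$, even for uniform sampling.

**MSC 2020 subject classifications:** Primary 62C20; secondary 62G05, 52A20.

**Keywords and phrases:** manifold estimation, minimax risk, parallel surface, coupon collector.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent draws from a distribution on an unknown $d$-dimensional manifold $\mathsf M\subset\mathbb R^D$, where $1\le d<D$. An estimator $\hat{\mathsf M}$ is judged by the Hausdorff distance

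$$H(\hat{\mathsf M},\mathsf M)=\max\Big\{\sup_{x\in\hat{\mathsf M}}\operatorname{dist}(x,\mathsf M),\ \sup_{x\in\mathsf M}\operatorname{dist}(x,\hat{\mathsf M})\Big\}.$$

For the model described in Section 2, Genovese et al. (2012) placed the minimax risk between constant multiples of $n^{-2/d}$ and $(\log n/n)^{2/d}$. Kim and Zhou (2015), henceforth KZ, proved that the logarithm is necessary. They attach $2m$ inward or outward bumps to a flattened sphere and test "$m$ outward bumps" against "$m\pm1$ outward bumps". The $L_1$ distance between the two mixtures is reduced to a combinatorial sum, which is controlled by occupancy and hypergeometric tail bounds. Divol (2021) adapted this scheme to $C^2$ manifolds and tracked the dependence on the model parameters. We are concerned with the theorem of KZ, not with that refinement.

The logarithm appears because $n$ random points are likely to miss one of about $n/\log n$ disjoint cells. This idea is central to KZ. Balakrishnan et al. (2013) used it for homology inference and anticipated its relevance to Hausdorff loss. For the recovery of functions, Krieg, Novak and Sonnleitner (2022, Section 4) use it very directly: the sign of a bump that contains no observation cannot be guessed. Carrying their argument over to uniform distributions on manifolds calls for three geometric verifications. The bumps must respect the bound on the reach, each must have small probability, and changing a sign must leave the density elsewhere unchanged.

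The contribution of this paper is a proof that avoids all three computations, as well as the $L_1$ calculation of KZ.

1. Our manifolds are the surfaces at distance $\kappa$ from convex sets. Every such surface has reach at least $\kappa$.
2. We use only that the cells are disjoint. Their probabilities sum to at most one, which is enough.
3. We give a manifold prior weight proportional to the $n$th power of its volume. The posterior is then uniform on the manifolds that contain the sample, whatever their volumes.

The ingredients are classical. Cutting disjoint caps from a ball goes back to the entropy bounds of Dudley (1974) and Bronshtein (1976), and balls with rounded cuts appear in a lower bound for volume estimation by Arias-Castro et al. (2016). Distance functions and parallel sets are treated in Federer (1959). The proof below uses none of these papers' results.

Section 2 states the theorems, including the condition on the ambient set that KZ leave implicit. Section 3 proves them from three short lemmas, whose proofs are in Section 4.

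## 2. Main theorems

The reach, or condition number, $\Delta(\mathsf M)$ is the supremum of those $\rho$ for which every point within distance $\rho$ of $\mathsf M$ has a unique nearest point in $\mathsf M$. Fix $\kappa>0$ and a compact set $\mathcal K\subset\mathbb R^D$ with nonempty interior. Let $\mathcal M(\kappa)$ be the class of compact $d$-dimensional $C^1$ submanifolds $\mathsf M\subseteq\mathcal K$ without boundary such that $\Delta(\mathsf M)\ge\kappa$.

Write $\mu$ for $d$-dimensional Hausdorff measure and $U(\mathsf M)=\mu(\cdot\cap\mathsf M)/\mu(\mathsf M)$ for the uniform distribution on $\mathsf M$. Let $\mathcal G(\mathsf M)$ consist of the distributions whose density with respect to $U(\mathsf M)$ lies between two fixed positive constants $b$ and $B$. This class is empty unless $b\le1\le B$, which we assume. Thus $U(\mathsf M)\in\mathcal G(\mathsf M)$. Estimators may be randomized.

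**Theorem 1.** *Suppose that $\mathcal K$ contains a closed $(d+1)$-dimensional ball of radius $\kappa+r$, where $r>0$. Then for every $n\ge2$,*

$$\inf_{\hat{\mathsf M}}\ \sup_{\mathsf M\in\mathcal M(\kappa)}\ \sup_{Q\in\mathcal G(\mathsf M)}\mathbb E_{Q^n}H(\hat{\mathsf M},\mathsf M)\ \ge\ \frac r{576}\Big(\frac{\log n}{n}\Big)^{2/d}.\tag{1}$$

This is Theorem 1 of KZ, with an explicit constant that does not depend on $d$, $D$, $b$ or $B$. The case $b=B=1$ is included.

**Remark 1** (The ambient set). Some condition on the size of $\mathcal K$ is necessary, since $\mathcal M(\kappa)$ is empty when $\mathcal K$ is too small. KZ tacitly assume that their manifolds fit inside $\mathcal K$. A convex set containing their base manifold contains a ball of the kind we require. Remark 2 shows that the same proof also works when $\mathcal K$ contains only a thin shell along that manifold.

In the clutter model the observations have distribution $(1-\pi)U(\mathcal K)+\pi G$, where $G\in\mathcal G(\mathsf M)$, $\pi\in(0,1)$ is fixed, and $U(\mathcal K)$ is normalized Lebesgue measure on $\mathcal K$. Theorem 3 of KZ follows as well.

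**Theorem 2.** *Under the assumptions of Theorem 1, the bound (1) also holds when $Q$ ranges over the distributions $(1-\pi)U(\mathcal K)+\pi G$ with $G\in\mathcal G(\mathsf M)$.*

Both lower bounds have the same order in $n$ as the upper bounds in Theorems 3 and 5 of Genovese et al. (2012).

## 3. Proof of main results

The statistical tool is the following observation: estimation is hard when the sample often lies on two well separated candidates.

**Lemma 3.** *Let $\mathcal F\subseteq\mathcal M(\kappa)$ be a nonempty finite family whose members are at mutual Hausdorff distance at least $2\gamma$. Suppose that, for each $\mathsf M\in\mathcal F$, a sample of size $n$ from $U(\mathsf M)$ is contained in some other member of $\mathcal F$ with probability at least $1/2$. Then every estimator satisfies*

$$\max_{\mathsf M\in\mathcal F}\mathbb E_{U(\mathsf M)^n}H(\hat{\mathsf M},\mathsf M)\ge\gamma/4 .$$

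The other member may depend on the sample. We apply the lemma in two steps: (i) we construct a separated family in which each manifold has $m$ neighbours, and the pieces of it that they omit are disjoint; (ii) we show that the sample is likely to miss one of these pieces.

### 3.1. Construction of a finite family

Identify the affine span of the ball in Theorem 1 with $\mathbb R^{d+1}$, with the origin at its centre.

**Lemma 4.** *If $C\subset\mathbb R^{d+1}$ is nonempty, compact and convex, then $\{x\in\mathbb R^{d+1}:\operatorname{dist}(x,C)=\kappa\}$ is a compact $d$-dimensional $C^1$ submanifold without boundary, and its reach in $\mathbb R^D$ is at least $\kappa$.*

Fix an integer $m\ge2$ and put

$$\epsilon=m^{-1/d},\qquad\gamma=r\epsilon^2/16.$$

By volume, fewer than $m$ closed balls of radius $\epsilon$ cannot cover the unit ball of $\mathbb R^d$. We can therefore choose $m$ points in it, one at a time, at mutual distances greater than $\epsilon$. Lifting them to the upper hemisphere gives unit vectors $u_1,\dots,u_m\in\mathbb R^{d+1}$ with $\|u_i-u_j\|>\epsilon$ for $i\ne j$.

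For $S\subseteq\{1,\dots,m\}$, define

$$\begin{aligned}
C_S&=\{x\in\mathbb R^{d+1}:\|x\|\le r,\ \langle x,u_j\rangle\le r-2\gamma\text{ for all }j\in S\},\\
\mathsf M_S&=\{x\in\mathbb R^{d+1}:\operatorname{dist}(x,C_S)=\kappa\}.
\end{aligned}$$

The set $C_S$ is a ball with some caps cut off. It is compact and convex and contains the origin. Since $\mathsf M_S$ lies in the ball of radius $\kappa+r$, Lemma 4 gives $\mathsf M_S\in\mathcal M(\kappa)$. Write $\triangle$ for symmetric difference.

**Lemma 5.** *(a) If $S\ne T$, then $H(\mathsf M_S,\mathsf M_T)\ge2\gamma$.*

*(b) For each $S$, the sets $A_j=\mathsf M_S\setminus\mathsf M_{S\triangle\{j\}}$, $j=1,\dots,m$, are pairwise disjoint.*

### 3.2. Finding an empty cell

Fix $S$ and draw $n$ points from $U(\mathsf M_S)$. Let $a_j$ be the probability of $A_j$, and let $Z$ be the number of indices $j$ for which $A_j$ contains no observation. By Lemma 5(b), $\sum_ja_j\le1$, so Jensen's inequality gives

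$$\mathbb EZ=\sum_{j=1}^m(1-a_j)^n\ge m(1-1/m)^n .$$

The indicators that make up $Z$ have nonpositive covariances, because $(1-a_i-a_j)^n\le(1-a_i)^n(1-a_j)^n$ for $i\neq j$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality yields

$$\mathbb P(Z=0)\le\frac1{\mathbb EZ}\le\frac1{m(1-1/m)^n}.\tag{2}$$

### 3.3. Proofs of the theorems

*Proof of Theorem 1.* Take $m=\lceil2n/\log n\rceil+1$. Since $\log n\le\sqrt n$,

$$m(1-1/m)^n\ge m\,e^{-n/(m-1)}\ge\frac{2\sqrt n}{\log n}\ge2 .$$

By (2), a sample from $U(\mathsf M_S)$ misses some $A_j$ with probability at least $1/2$. In that case it is contained in $\mathsf M_{S\triangle\{j\}}$. Together with Lemma 5(a), this shows that Lemma 3 applies to the family of all $\mathsf M_S$. Finally, $m\le3n/\log n$ because $n/\log n\ge2$. The minimax risk is therefore at least

$$\frac\gamma4=\frac r{64}\,m^{-2/d}\ge\frac r{64}\Big(\frac{\log n}{3n}\Big)^{2/d}\ge\frac r{576}\Big(\frac{\log n}{n}\Big)^{2/d}.\qquad\square$$

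*Proof of Theorem 2.* Given a sample from $G$, replace each point, independently and with probability $1-\pi$, by a fresh draw from $U(\mathcal K)$. The result is a sample from $(1-\pi)U(\mathcal K)+\pi G$. Any estimator for the clutter model thus yields a randomized estimator for the noiseless model with the same risk, and Theorem 1 applies. $\square$

## 4. Proofs of auxiliary lemmas

### 4.1. Proof of Lemma 3

Draw $\mathsf M$ from $\mathcal F$ with probability $\mu(\mathsf M)^n/W$, where $W$ is the normalizing constant, and then draw the sample from $U(\mathsf M)$. Restrict $\mu$ to the union of the members of $\mathcal F$, where it is finite. With respect to counting measure times $\mu^n$, the joint density of the manifold and the sample is

$$\frac{\mu(\mathsf M)^n}{W}\prod_{i=1}^n\frac{\mathbb 1\{y_i\in\mathsf M\}}{\mu(\mathsf M)}=\frac1W\,\mathbb 1\{y_1,\dots,y_n\in\mathsf M\}.$$

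Given the sample and any randomness used by the estimator, $\mathsf M$ is therefore uniform on the $N$ members of $\mathcal F$ that contain the sample. By the triangle inequality, at most one of these is at distance less than $\gamma$ from $\hat{\mathsf M}$. Thus

$$\mathbb EH(\hat{\mathsf M},\mathsf M)\ge\gamma\,\mathbb E\Big(1-\frac1N\Big)\ge\frac\gamma2\,\mathbb P(N\ge2)\ge\frac\gamma4 .$$

The maximum risk is at least this average risk. $\square$

### 4.2. Proof of Lemma 4

Let $p(x)$ be the point of $C$ nearest to $x$. Recall that projection onto a closed convex set is continuous, and that $p(x)$ is characterized in $C$ by $\langle x-p(x),c-p(x)\rangle\le0$ for all $c\in C$. In particular, for $x\notin C$, all points of the ray from $p(x)$ through $x$ project to $p(x)$.

For $f=\operatorname{dist}(\cdot,C)^2$ we have

$$\|x+h-p(x+h)\|^2-\|x-p(x+h)\|^2\le f(x+h)-f(x)\le\|x+h-p(x)\|^2-\|x-p(x)\|^2 .$$

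Both bounds equal $2\langle x-p(x),h\rangle+o(\|h\|)$. So $f$ is $C^1$ with gradient $2(x-p(x))$, which does not vanish on the nonempty compact set $\mathsf M=\{f=\kappa^2\}$. Hence $\mathsf M$ is a $C^1$ hypersurface of $\mathbb R^{d+1}$ without boundary, with normal $x-p(x)$ at $x$.

Let $z\in\mathbb R^{d+1}$ satisfy $\operatorname{dist}(z,\mathsf M)<\kappa$, and let $x$ be a nearest point of $\mathsf M$. The vector $z-x$ is normal to $\mathsf M$ at $x$ and is shorter than $\kappa=\|x-p(x)\|$. Therefore $z$ lies on the open ray from $p(x)$ through $x$. It follows that $p(z)=p(x)$ and

$$x=p(z)+\kappa\,\frac{z-p(z)}{\|z-p(z)\|},$$

so $x$ is unique. A point of $\mathbb R^D$ has the same nearest points in $\mathsf M$ as its orthogonal projection onto $\mathbb R^{d+1}$, and that projection is no farther from $\mathsf M$. Thus the reach in $\mathbb R^D$ is at least $\kappa$. $\square$

### 4.3. Proof of Lemma 5

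Consider the closed caps $\Gamma_j=\{x:\|x\|\le r,\ \langle x,u_j\rangle\ge r-2\gamma\}$. Every $x\in\Gamma_j$ satisfies

$$\|x-ru_j\|^2\le2r^2-2r(r-2\gamma)=(r\epsilon/2)^2 .$$

The points $ru_j$ are more than $r\epsilon$ apart, so the caps are disjoint.

(a) By symmetry, suppose that there is $j\in S\setminus T$. The point $ru_j$ lies in no cap other than $\Gamma_j$. Hence $ru_j\in C_T$ and $(r+\kappa)u_j\in\mathsf M_T$. Every $x\in\mathsf M_S$ satisfies $\langle x,u_j\rangle\le r-2\gamma+\kappa$, and so is at distance at least $2\gamma$ from $(r+\kappa)u_j$.

(b) Let $x\in\mathsf M_S$, and let $p$ be its nearest point in $C_S$. If $p\notin\Gamma_j$, then $C_S$ and $C_{S\triangle\{j\}}$ coincide near $p$. So $p$ is a local minimizer of $\|x-\cdot\|$ on $C_{S\triangle\{j\}}$, and by convexity a global one. This gives $x\in\mathsf M_{S\triangle\{j\}}$. Thus $x\in A_j$ forces $p\in\Gamma_j$, which holds for at most one $j$. $\square$

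**Remark 2** (Thin ambient sets). Theorems 1 and 2 hold, with the same constant, if the ball is replaced by a shell

$$\{x\in\mathbb R^{d+1}:\kappa\le\operatorname{dist}(x,L)\le\kappa+r\}\subseteq\mathcal K,$$

where $L\subset\mathbb R^{d+1}$ is nonempty, compact and convex. When $L$ is the unit $d$-dimensional disc, this is the region swept out by the base manifold of KZ (their equation (14)) as its parameter runs through $[0,r]$.

To see this, define $\mathsf M_S$ using the Minkowski sum $L+C_S$ in place of $C_S$. It lies in the shell, and Lemma 4 applies, so only Lemma 5 needs checking. For (a), the maximum of $\langle\cdot,u_j\rangle$ on $\mathsf M_S$ is $\kappa$ plus the sum of its maxima on $L$ and on $C_S$. The last of these is $r$ if $j\notin S$ and at most $r-2\gamma$ if $j\in S$. For (b), choose $(\ell,p)$ minimizing $\|x-\ell-p\|$ over $L\times C_S$. If $p\notin\Gamma_j$, this pair is a local, hence global, minimizer over $L\times C_{S\triangle\{j\}}$, and we conclude as before.
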